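\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ns}{N_{\mathrm{safe}}}
\newcommand{\Nf}{N_{\mathrm{free}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}

\title{\LARGE \bf High-Dimensional Safe Learning Without Exploration\\ for Isotropic Kernels and Uncertainty Dependent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

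\begin{document}
\maketitle

\begin{abstract}
We study how many measurements are needed to learn the safe region of attraction of an $n$-dimensional system whose unknown term enters both the dynamics and the safety constraint. The state space is a Euclidean ball. The unknown term has bounded norm in the reproducing kernel Hilbert space of an isotropic kernel, and can be measured with noise at chosen states. Existing methods enlarge a safe set step by step. We prove that in high dimension this exploration is unnecessary. Fix the kernel, the radii, the norm bound, the total noise variance and a safety margin, and let $n$ grow. Then $n^{p+o(1)}$ measurements inside an arbitrarily small initial safe ball certify the whole region up to that margin, where $p$ is an explicit quantile of a mixed Poisson law. For all small margins outside a discrete set, no learner achieves a smaller exponent, even if it may measure at unsafe states. For Mat\'ern kernels of smoothness $\nu>1$, norm bound $B$ and margin $\eps$, the dimension at which the initial ball becomes sufficient has order $(B/\eps)^{2/\nu}$. Finally, for linear known dynamics, a Euclidean input bound, a quadratic known part of the constraint and a fixed horizon, we compute safe inputs in time polynomial in $n$.
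\end{abstract}

\section{INTRODUCTION}

A controller that learns part of its model can collect data only where it already knows how to stay safe. The difficulty is greatest when the constraint is itself a function of the unknown term. The controller is then unsure both of where the state will go and of where it is allowed to be. Chekan and Langbort \cite{chekan} formulated this problem, treated scalar systems, and left high-dimensional systems open. Our goal is to determine how the cost of the problem depends on the state dimension $n$, and how much of that cost is due to safety.

The standard approach models the unknown term by a Gaussian process (GP) and assumes a bound on its norm in the associated reproducing kernel Hilbert space (RKHS). It certifies a region with a Lyapunov function, measures at the most uncertain certified state, and repeats \cite{berk16,berk17}. The authors of \cite{chekan} add a barrier function that depends on the unknown term, together with confidence sets for the derivative of that term. These certificates are checked on a grid whose size is exponential in $n$. More recent algorithms \cite{actsafe,sage} have finite sample guarantees in terms of the information gain. Their guarantees concern the policies that successive safe expansions can reach, and such expansions need not end at the maximal region \cite{yang}.

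Without safety, more is known about the role of the dimension. In mean square, kernel regression on a high-dimensional sphere learns one more polynomial degree for each additional power of $n$ in the sample size \cite{ghorbani}. Uniform error bounds for samples spread over the whole sphere are given in \cite{chen}. In the bandit literature, the dependence $n^p$ is optimal for degree-$p$ rewards given by low-rank orthogonally decomposable tensors \cite{huang}. None of these results confines the measurements to a small part of the domain.

Our starting point is a phenomenon that goes back to L\'evy: an isotropic Gaussian process on the unit sphere of an infinite-dimensional Hilbert space is determined by its values on any open subset \cite{berman}. Nothing of the kind holds for Mat\'ern kernels in a fixed dimension, because their RKHS contains bump functions. We prove quantitative, finite-dimensional and noise-tolerant versions of this determinism. As in \cite{chekan}, derivatives are estimated from noisy function values. Here they are high-order derivatives at the equilibrium, taken after smoothing, and they are used to predict the unknown term on the whole state space.

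Our main result concerns a Euclidean ball of states and an isotropic kernel, with all parameters other than $n$ held fixed. A learner that never leaves the initial safe ball certifies the maximal safe region of attraction, up to a margin, from $n^{p+o(1)}$ measurements (Theorem~\ref{thm:band}). For all small margins outside a discrete set, $p$ is also the optimal exponent for learners that ignore safety (Theorem~\ref{thm:exact}). Safety therefore costs nothing in the exponent. No candidate Lyapunov or barrier function is needed, and the relative degree is arbitrary.

For Mat\'ern kernels we also let the norm bound and the margin vary with $n$. We determine, up to constant factors, the dimension above which the initial ball suffices and below which it does not (Theorem~\ref{thm:matern}).

The remaining obstacle is the grid. The model of Theorem~\ref{thm:band} depends on the state only through a bounded number of coordinates. For linear known dynamics with quadratic known constraints and a fixed horizon, this gives a polynomial-time control design (Theorem~\ref{thm:plan}).

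Section~\ref{sec:prelim} states the problem. Section~\ref{sec:gp} constructs the confidence sets and shows that they are optimal. Section~\ref{sec:disc} treats control design, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{PRELIMINARIES}\label{sec:prelim}

Let $|\cdot|$ be the Euclidean norm, let $0<a<R$, and put
\[
\cX=\{x\in\RR^n:|x|<R\},\quad \cS=\{x\in\RR^n:|x|\le a\}.
\]
We consider the system and the constraint
\begin{gather}
\dot x=f(x)+g(x)u+d(x),\quad u\in\mathcal U,\label{eq:model}\\
x\in\cX,\quad h(x)+\cF(d(x))\ge0.\label{eq:con}
\end{gather}
The locally Lipschitz maps $f,g$, the continuous functions $h,\cF$ and the compact set $\mathcal U$ form the \emph{known part}. The map $d:\RR^n\to\RR^n$ is unknown.

\begin{assumption}\label{as:seed}
A known backup policy steers every state of $\cS$ to the origin asymptotically, without violating \eqref{eq:con}.
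\end{assumption}

\subsection{Safe Region of Attraction for Known Systems}

By Assumption~\ref{as:seed}, it is enough to reach $\cS$ safely. A \emph{policy} samples the state at finitely many times and, after each sample, chooses a measurable input to be applied until the next. An \emph{$\eps$-trajectory} of $d$ under a policy is an absolutely continuous path such that
\[
|\dot x-f(x)-g(x)u-d(x)|\le\eps
\]
at almost every time before it first leaves $\cX$. We tighten the constraint by the same amount:
\[
\cK_\eps(d)=\Big\{x\in\cX: h(x)+\min_{|y-d(x)|\le\eps}\cF(y)\ge0\Big\}.
\]

\begin{Definition}
The safe region of attraction with margin $\eps$, denoted $\cR_\eps(d)$, consists of the states $x_0$ for which, under some policy, every $\eps$-trajectory from $x_0$ reaches $\cS$ in finite time and stays in $\cK_\eps(d)$ up to that time.
\end{Definition}

Thus $\cR_0(d)$ is the largest region that can be safely stabilized when $d$ is known. Suppose that $d$ is Lipschitz and that some input takes $x_0$ to the interior of $\cS$ with \eqref{eq:con} strict. Then Gr\"onwall's inequality gives $x_0\in\cR_\eps(d)$ for all small $\eps$.

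\subsection{Safe Region of Attraction for Partially Unknown Systems}

\begin{problem}\label{prob}
Given $\eps>0$ and $0<\delta\le1/4$, use measurements of $d$ to find a set $\hat\cR$, and a policy for each of its points, such that with probability at least $1-\delta$
\[
\cR_{2\eps}(d)\subseteq\hat\cR\subseteq\cR_0(d)
\]
and these policies steer the true system safely to $\cS$.
\end{problem}

A uniform confidence band is sufficient for this purpose.

\begin{proposition}\label{prop:sand}
If $\sup_{\cX}|d-\hat d|\le\eps$, then $\hat\cR=\cR_\eps(\hat d)$ and its policies meet the requirements of Problem~\ref{prob}.
\end{proposition}
\begin{proof}
Every true trajectory is an $\eps$-trajectory of $\hat d$, and every $\eps$-trajectory of $\hat d$ is a $2\eps$-trajectory of $d$. Moreover $\cK_{2\eps}(d)\subseteq\cK_\eps(\hat d)\subseteq\cK_0(d)$.
\end{proof}

\section{Gaussian Process Models in High Dimension}\label{sec:gp}

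\subsection{Basic results}

As in \cite{chekan,berk16}, we count measurements at chosen states. We do not model the motion between them.

\begin{assumption}\label{as:meas}
A measurement at $x$ returns $d(x)+\omega$. The noise vectors are independent and identically distributed, with $\E\omega=0$ and $\E|\omega|^2\le\sigma^2$ for a known $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:kernel}
The kernel is
\[
k(x,y)=\E\,e^{-T|x-y|^2/2},
\]
where $T\ge0$ is a random variable with $0<\E T<\infty$, whose law is known and does not depend on $n$. The components of $d$ satisfy $\sum_i\|d_i\|_k^2\le B^2$ for a known $B$.
\end{assumption}

By Schoenberg's theorem \cite{schoenberg}, every normalized continuous radial kernel that is positive definite in all dimensions is such a mixture. A constant $T$ gives the squared exponential kernel. Taking $T=1/(2\Gamma_\nu)$, with $\Gamma_\nu$ a standard gamma variable of shape $\nu$, gives the Mat\'ern kernel of smoothness $\nu$. In that case $\E T<\infty$ means $\nu>1$.

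Let $W=\sqrt T\xi$, with $\xi\sim\mathcal N(0,I_n)$ independent of $T$. Since $k(x,y)=\E e^{iW\cdot(x-y)}$, there is a $\mathbb C^n$-valued $\phi=\phi(W)$ with
\begin{equation}\label{eq:four}
d(x)=\E[\phi\, e^{iW\cdot x}],\qquad \E|\phi|^2\le B^2.
\end{equation}
Hence every complex random variable $Z$ satisfies
\begin{equation}\label{eq:cs}
|\E[\phi Z]|\le B\|Z\|_2,\qquad \|Z\|_2=(\E|Z|^2)^{1/2}.
\end{equation}
In particular $|d|\le B$, and $d$ is Lipschitz with constant $L_d=B\sqrt{\E T}$.

Learners may be adaptive and randomized. Let $\Ns$ be the least number of measurements, all taken in $\cS$, with which Problem~\ref{prob} can be solved on every instance satisfying Assumptions~\ref{as:seed}--\ref{as:kernel}. Define $\Nf\le\Ns$ in the same way, with measurements allowed anywhere in $\RR^n$.

Both numbers are governed by the \emph{critical margins}
\begin{equation}\label{eq:crit}
\eps_j=B\sqrt{\PP(J\ge j)},\qquad J\,|\,T\sim\mathrm{Poisson}(TR^2).
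\end{equation}
They decrease strictly from $\eps_0=B$ to zero, and they depend on neither $n$ nor $a$.

Except in Section~\ref{sec:matern}, the law of $T$ and the numbers $a,R,B,\sigma,\eps,\delta$ are fixed while $n\to\infty$. Constants in $O(\cdot)$ may depend on all fixed quantities, but not on $n$ or $d$.

\subsection{Estimating the unknown term from derivatives at the origin}

For a multilinear map $F$, let $\|F\|_\Fr$ be the Euclidean norm of its array of coefficients. Let $\|F\|_\op$ be the maximum of $|F(v_1,\dots,v_j)|$ over unit vectors. The first lemma says that on any sphere, $d$ is close to a polynomial that can be evaluated from within $\cS$.

\begin{lemma}\label{lem:poly}
Fix an integer $p\ge0$, a radius $r\in(0,R]$ and $\eta,\gamma,K>0$. For all large $n$ there are symmetric multilinear maps $F_j:(\RR^n)^j\to\RR^n$, $0\le j\le p$, with the following properties.

(i) $\|F_j\|_\Fr\le3B$, and for every unit vector $e$,
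\[
\Big|d(re)-\sum_{j\le p}F_j(e,\dots,e)\Big|\le\eps_{p+1}+\eta.
\]

(ii) For any unit vectors $v_1,\dots,v_j$, a bounded number of measurements in $\cS$ gives an estimate of $F_j(v_1,\dots,v_j)$ with bias $O(n^{-K})$ and second moment $O(n^\gamma)$.
\end{lemma}

The map $F_j$ has of the order of $n^{j+1}$ coefficients, and we cannot afford to estimate them one by one. The second lemma avoids this. It combines greedy low-rank approximation \cite{vega} with the noisy power method \cite{hardt,huang}. Unlike the tensor results of \cite{huang}, it assumes neither low rank nor orthogonal decomposability.

\begin{lemma}\label{lem:tensor}
Fix $j\ge0$ and $\eta,\delta>0$. Let $F:(\RR^n)^j\to\RR^n$ be multilinear with $\|F\|_\Fr\le1$. Suppose that each call to an oracle returns a fresh estimate of $F$ at given unit vectors, with bias $O(n^{-j-2})$ and total variance at most $1$. For large $n$, an algorithm using $O(n^{\max(j,2)}\log^2n)$ calls and polynomially many arithmetic operations returns a sum $\hat F$ of $O(1)$ rank-one maps such that $\|F-\hat F\|_\op\le\eta$ with probability at least $1-\delta$.
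\end{lemma}

\begin{theorem}\label{thm:band}
Let Assumptions~\ref{as:meas} and \ref{as:kernel} hold. Fix $p\ge2$, $\eps>\eps_{p+1}$ and $\gamma>0$. For all large $n$, a learner using $O(n^{p+\gamma})$ measurements in $\cS$ and polynomially many arithmetic operations returns $\hat d$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:band}
|d(x)-\hat d(x)|\le\eps\quad\text{for all }x\in\cX.
\end{equation}
It also returns an orthogonal projection $\Pi$ of rank $O(1)$ such that $\hat d(x)$ depends only on $\Pi x$ and $|x|$.
\end{theorem}
\begin{proof}
Let $\eta=(\eps-\eps_{p+1})/3$, and choose finitely many radii in $(0,R]$ that are $\eta/L_d$-dense in $[0,R]$. For each radius, apply Lemma~\ref{lem:poly} with $K=p+2$ and with $\gamma/2$ in place of $\gamma$. Averaging $O(n^{\gamma/2})$ estimates gives an oracle for $F_j/(3B)$ as required in Lemma~\ref{lem:tensor}.

There are $O(1)$ maps in all. Lemma~\ref{lem:tensor} therefore gives $\|F_j-\hat F_j\|_\op\le\eta/(p+1)$ for all of them, with probability at least $1-\delta$. Write $x=|x|e$, with a fixed $e$ if $x=0$. Set $\hat d(x)=\sum_j\hat F_j(e,\dots,e)$, using the radius nearest to $|x|$. The error is at most $\eps_{p+1}+3\eta=\eps$. Finally, let $\Pi$ project onto the span of all the rank-one factors.
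\end{proof}

\subsection{The exact exponent}

The lower bounds use the dependence of the constraint on $d$. It turns a difference in $d$ at one state into a difference between the regions.

\begin{lemma}\label{lem:two}
Let $\eps<B$ and $a<r<R$. There is a known part with the following property. Let $\psi$ be a scalar function with $\|\psi\|_k\le B$, $\psi(0)=0$ and $\psi(x_0)>\eps$, where $|x_0|=r$. Then both maps $d^\pm=(\pm\psi,0,\dots,0)$ satisfy Assumption~\ref{as:seed} with the backup policy $u=0$, and
\[
x_0\in\cR_{2\eps}(d^+),\qquad x_0\notin\cR_0(d^-).
\]
\end{lemma}

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:seed}--\ref{as:kernel} hold.

(a) If $p\ge1$ and $\eps<\eps_p$, then for every $n$,
\[
\Nf\ge\frac{\sigma^2}{4B^2}\Big(\frac np\Big)^p.
\]

(b) If $p\ge2$ and $\eps_{p+1}<\eps<\eps_p$, then, with all other parameters fixed,
\[
\lim_{n\to\infty}\frac{\log\Ns}{\log n}=\lim_{n\to\infty}\frac{\log\Nf}{\log n}=p.
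\]
\end{theorem}
\begin{proof}
Part (a) is proved in the Appendix. Part (b) follows from (a), Theorem~\ref{thm:band} and Proposition~\ref{prop:sand}.
\end{proof}

For example, take the squared exponential kernel with length scale $R$. Then $\eps_5\approx0.06B$ and $\eps_4\approx0.14B$, so the margin $B/10$ costs $n^{4+o(1)}$ measurements, whatever the radius of $\cS$. As $\eps\to0$, the exponent is asymptotic to $2\log(B/\eps)/\log\log(B/\eps)$ for this kernel. For Mat\'ern kernels it has order $(B/\eps)^{2/\nu}$.

\subsection{The critical dimension for Mat\'ern kernels}\label{sec:matern}

We now ask how large $n$ must be, and let $B$, $\sigma$ and $\eps$ vary freely. The next lemma replaces a measurement at any state, safe or not, by a weighted average of measurements in $\cS$.

\begin{lemma}\label{lem:remote}
There are $c,C>0$, depending only on $a$ and $R$, with the following property. For every integer $1\le m\le cn$ and every $x\in\cX$, there is a signed measure $\mu_x$ on $\cS$, of total variation at most $e^{Cm}$, such that $Z_x=\int e^{iW\cdot y}\mu_x(\mathrm dy)$ satisfies
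\[
\|e^{iW\cdot x}-Z_x\|_2\le\sqrt{\PP(T>m)}+7e^{-m}.
\]
\end{lemma}

\begin{theorem}\label{thm:matern}
Let Assumptions~\ref{as:seed}--\ref{as:kernel} hold with the Mat\'ern kernel of smoothness $\nu>1$. Let $n\ge2$ and $q=(B/\eps)^{2/\nu}$. There are $c,C>0$, depending only on $\nu,a,R$, such that the following hold.

(a) If $C\le q\le cn$, then
\[
\frac{\sigma^2}{4B^2}\Big(\frac nq\Big)^{cq}\le\Nf\le\Ns\le\frac{B^2+\sigma^2}{B^2\delta}\Big(\frac nq\Big)^{Cq}.
\]

(b) If $q\ge Cn$, then $\Ns=\infty$. Even exact knowledge of $d$ on $\cS$ does not suffice to solve Problem~\ref{prob}.
\end{theorem}

Part (a) also covers the common normalization in which each of the $n$ components has norm at most $B_0$ and noise variance $\sigma_0^2$. Then $B=B_0\sqrt n$ and $\sigma=\sigma_0\sqrt n$, so $q=o(n)$ for fixed $\eps$. Exploration is again unnecessary for large $n$, and $\exp(O(n^{1/\nu}\log n))$ measurements suffice.

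Isotropy cannot be dropped. Consider a product of one-dimensional Mat\'ern kernels $k_1$. The function $\psi(x_1)\prod_{i\ge2}k_1(x_i,0)$ has a norm independent of $n$, and $\psi$ may be a bump supported in $(a,R)$.

\section{Control Design in a Reduced Discrete Domain}\label{sec:disc}

Proposition~\ref{prop:sand} does not say how to compute the policies. For a general known part this is a nonlinear reachability problem even when $d=0$, so we restrict the known part. The map $d$ remains arbitrary within Assumption~\ref{as:kernel}, and the safe set may be nonconvex.

\begin{assumption}\label{as:lin}
We have $f(x)=A_0x$ and $g(x)=G_0$, the set $\mathcal U$ is the Euclidean unit ball of dimension at most $n$, and $h$ is a quadratic polynomial. The operator norms of $A_0,G_0$, the Lipschitz constant of $h$ on $\cX$ and that of $\cF$ are at most a fixed $L$. The data are rational, and $\cF$ can be evaluated in polynomial time.
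\end{assumption}

Fix a horizon $H$. We call an input \emph{$\Delta$-safe} from $x_0$ if, for some $t_1\le H$, the true trajectory satisfies $|x(t_1)|\le a-\Delta$ and
\[
|x|\le R-\Delta,\quad h(x)+\cF(d(x))\ge\Delta\quad\text{on }[0,t_1].
\]

\begin{theorem}\label{thm:plan}
Let Assumptions~\ref{as:seed}--\ref{as:lin} hold, and fix $H$ and $0<\Delta<a$. There are an $\eps>0$, independent of $n$, and an algorithm with the following properties. Given $x_0\in\cX$ and the model of Theorem~\ref{thm:band} for this $\eps$, it returns an input or reports failure, in time polynomial in $n$ and the size of the data. If \eqref{eq:band} holds, then for every $x_0$ any returned input is $\Delta/4$-safe, and an input is returned whenever a $\Delta$-safe one exists.
\end{theorem}

The algorithm places its grid on the reduced state
\[
\cP(x)=(\Pi x,\,|x-\Pi x|),
\]
whose dimension does not grow with $n$. Cover $\cP(\cX)$ by finitely many cubes of diameter $\eps$, each meeting $\cP(\cX)$. For each cube $Q$, choose $y\in\cX$ with $\cP(y)\in Q$ and set $d_Q=\hat d(y)$. For each $K\le H/\eps$ and each sequence of cubes $Q_0,\dots,Q_K$, look for $u_0,\dots,u_{K-1}$ such that
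\begin{equation}\label{eq:qp}
\begin{aligned}
&x_{i+1}=x_i+\eps(A_0x_i+G_0u_i+d_{Q_i}),\quad |u_i|\le1,\\
&\cP(x_i)\in Q_i,\quad h(x_i)+\cF(d_{Q_i})\ge\Delta/2,\\
&|x_i|\le R-\Delta/2,\quad |x_K|\le a-\Delta/2.
\end{aligned}
\end{equation}
There are $O(1)$ such systems. After the $x_i$ are eliminated, each consists of $O(1)$ quadratic inequalities. They are solved by the following result, whose algorithm uses that of \cite{barvinok} as a subroutine.

\begin{proposition}[{\cite[Theorem 1.3]{bienstock}}]\label{prop:bien}
Consider a fixed number of rational quadratic inequalities $g_i(u)\le0$, with at least one $g_i$ strictly convex, and let $0<\tau<1$. In time polynomial in the size of the data and in $\log(1/\tau)$, one can either prove infeasibility or find $u$ with $g_i(u)\le\tau$ for all $i$.
\end{proposition}

\section{Summary and Conclusion}\label{sec:concl}

For isotropic kernels on a ball of fixed radius, we determined the exponent of the dimension in the cost of learning a safe region of attraction under an uncertainty dependent constraint, for all small noncritical margins. The exponent is attained without leaving the initial safe ball, and unsafe measurements do not improve it. For Mat\'ern kernels we found the order of the dimension at which the initial ball becomes sufficient. Under Assumption~\ref{as:lin} and for a fixed horizon, both learning and control design take polynomial time.

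These are complexity results. Their constants come from analytic continuation and from enumeration, and may be very large. The results also show how strong a dimension-independent norm bound for an isotropic kernel is, since it lets local data determine the dynamics far away. Explicit constants, errors in the measured state and the exponent at the critical margins remain open.

\section*{APPENDIX}

We use three standard facts.

(A) For $j\ge0$ and $s_0>0$, the closed span in $C_0[0,\infty)$ of the functions $\rho^je^{-s\rho^2/2}$, $0<s\le s_0$, contains these functions for every $s>0$. Indeed, their integral against a finite signed measure is analytic in $s>0$. It therefore vanishes identically if it vanishes on $(0,s_0]$, and the Hahn--Banach theorem applies. For $j=0$ the span is dense, by the Stone--Weierstrass theorem.

(B) If $Z$ is a multilinear form in at most $j$ independent random sign vectors, then $\PP(|Z|\ge\|Z\|_2/2)\ge2\cdot9^{-j-1}$. This follows from Bonami's inequality $\E Z^4\le9^j\|Z\|_2^4$ and the Paley--Zygmund inequality.

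(C) If $k'$ and $k-k'$ are positive semidefinite and $k'(x_0,x_0)>0$, then $\psi=Bk'(\cdot,x_0)/\sqrt{k'(x_0,x_0)}$ satisfies $\|\psi\|_k\le B$ \cite{aronszajn}.

\medskip
\textbf{Proof of Lemma \ref{lem:poly}}

\begin{proof}
\emph{Approximation.} Put $\rho=|W|/\sqrt n$, $\zeta=\xi/|\xi|$ and $z=\sqrt n\,\zeta\cdot e$. Then $W\cdot e=\rho z$, the variables $\rho$ and $z$ are independent, and their laws do not depend on $e$. As $n\to\infty$, the pair $(\rho,z)$ converges in law to $(\sqrt T,\xi_1)$, and every moment of $z$ converges.

Let $Q_j$ be the orthonormal polynomials of $z$, with positive leading coefficients. Their coefficients converge to those of the orthonormal Hermite polynomials $H_j$. The generating function of the latter gives
\[
e^{iy\xi_1}=\sum_{j\ge0}b_j(y)H_j(\xi_1),\quad b_j(y)=\frac{(iy)^je^{-y^2/2}}{\sqrt{j!}}.
\]
The numbers $|b_j(y)|^2$ are the Poisson probabilities with mean $y^2$. Each $b_j$ is bounded and continuous, so uniform integrability gives
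\begin{multline}\label{eq:herm}
\lim_{n\to\infty}\Big\|e^{ir\rho z}-\sum_{j\le p}b_j(r\rho)Q_j(z)\Big\|_2^2\\
=\E\sum_{j>p}|b_j(r\sqrt T)|^2\le\PP(J>p).
\end{multline}
By (A), there are finite sums
\[
\beta_j(\rho)=(i\rho)^j\sum_s c_{j,s}e^{-s\rho^2/2},\quad 0<s\le a^2/16,
\]
with real coefficients and independent of $n$, such that
\[
\sup_{\rho\ge0}|\beta_j(\rho)-b_j(r\rho)|\le\min\Big\{1,\frac{\eta}{2B(p+1)}\Big\}.
\]
Define $P_j(e)=\E[\phi\,\beta_j(\rho)Q_j(z)]$. Formula \eqref{eq:der} below shows that $P_j$ is real. By \eqref{eq:four}, \eqref{eq:cs} and \eqref{eq:herm}, we have $|d(re)-\sum_{j\le p}P_j(e)|\le\eps_{p+1}+\eta$ for large $n$, uniformly in $e$.

\emph{Norm bound.} Let $Y_1,\dots,Y_D$ be an orthonormal basis of the spherical harmonics of degree $j$ for the uniform probability measure. Here $D\sim n^j/j!$. The addition theorem reads $Q_j(z)=D^{-1/2}\sum_lY_l(\zeta)Y_l(e)$. Thus the components of $P_j$ are spherical harmonics of degree $j$. Since $|\beta_j|\le2$, Bessel's inequality bounds the spherical mean of $|P_j|^2$ by $4B^2/D$.

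Write $P_j(e)=F_j(e,\dots,e)$ with $F_j$ symmetric and traceless. By Wick's formula,
\[
j!\,\|F_j\|_\Fr^2=\E|F_j(\xi,\dots,\xi)|^2\le\frac{4B^2}{D}\,\E|\xi|^{2j}.
\]
As $\E|\xi|^{2j}\sim n^j$, this proves (i).

\emph{Estimation.} With $\xi'\sim\mathcal N(0,I_n)$, let
\[
U(\theta,s)=\E\,d\big(\theta e+\sqrt{s/n}\,\xi'\big)=\E\big[\phi\,e^{i\theta\rho z-s\rho^2/2}\big].
\]
By parity, $Q_j(z)=\sum_lq_lz^{j-2l}$, and the $q_l$ are bounded in $n$. Since $(i\rho)^jz^{j-2l}=(i\rho z)^{j-2l}(-\rho^2)^l$, we have
\begin{equation}\label{eq:der}
P_j(e)=\sum_{s,l}c_{j,s}\,q_l\,\partial_\theta^{j-2l}(2\partial_s)^lU(0,s).
\end{equation}
By \eqref{eq:cs}, for all $\alpha$ and $l$,
\[
|\partial_\theta^\alpha\partial_s^lU(\theta,s)|\le B\|z^\alpha\|_2\sup_{\rho\ge0}\rho^{\alpha+2l}e^{-s\rho^2/2}.
\]
This is bounded uniformly in $n$ when $s$ is bounded away from zero.

Take $\tau=n^{-\gamma/(2p+2)}$ and a fixed integer $M$ with $\tau^{M-p}\le n^{-K}$. Replace each derivative in \eqref{eq:der} by that of the tensor-product interpolant of $U$ on the grid $(l\tau,s-l'\tau)$, $0\le l,l'<M$. The resulting formula has weights $O(\tau^{-p})$ and is exact for polynomials of degree less than $M$. By Taylor's theorem its error is $O(\tau^{M-p})$.

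For large $n$, every grid point $(\theta,s')$ has $0\le\theta\le a/2$ and $0<s'\le a^2/16$. To estimate $U(\theta,s')$, draw $\xi'$. If $|\xi'|\le2\sqrt n$, measure at $\theta e+\sqrt{s'/n}\,\xi'$, which lies in $\cS$. Otherwise record zero. The bias is at most $Be^{-n/2}$, and the second moment is at most $B^2+\sigma^2$. This proves (ii) for $P_j(e)$. By polarization, $F_j(v_1,\dots,v_j)$ is a combination of at most $2^j$ values of $P_j$ with bounded coefficients, which gives (ii) in general.
\end{proof}

\medskip
\textbf{Proof of Lemma \ref{lem:tensor}}

\begin{proof}
For $j=0$, average $O(1)$ calls. For $j\ge1$, we first treat a scalar form $G$ of order $j$ with $\|G\|_\Fr\le1$ and an oracle as in the statement.

A \emph{finder} is a procedure with the following property: if $\|G\|_\op\ge\eta$, then with probability at least $c$ it returns unit vectors with $|G(x_1,\dots,x_j)|\ge c$. Here $c>0$ depends only on $j$ and $\eta$. All procedures below have deterministic limits on their numbers of calls. We write $s_1,s_2,\dots$ for independent random sign vectors and put $c_0=9^{-j-1}$.

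\emph{Step 1: a finder gives an approximation.} Run the finder on the current residual, which is initially $G$. With $O(1)$ calls, estimate the value $\alpha$ of the residual at the returned vectors by some $\hat\alpha$, to within $c/4$. If $|\hat\alpha|\ge3c/4$, subtract $\hat\alpha\,x_1\otimes\dots\otimes x_j$. Stop after $L_0$ consecutive runs without a subtraction.

Suppose that all these estimates are accurate. Then $|\hat\alpha|\le2$, and each subtraction lowers the squared Frobenius norm by $\alpha^2-(\alpha-\hat\alpha)^2\ge3c^2/16$. There are thus fewer than $6/c^2$ subtractions, and we abort if this number is reached. For a residual of operator norm at least $\eta$, all $L_0$ runs of the finder fail with probability at most $(1-c)^{L_0}$.

Choose $L_0$, and then the number of calls per estimate, to be large constants. By a union bound, with probability at least $1-\delta$ the final residual has operator norm at most $\eta$. This step uses $O(1)$ runs of the finder, and its own estimates need only a bias of $o(1)$.

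\emph{Step 2: order one.} Estimate each coefficient of $G$ from $O(n)$ calls. With probability at least $1/2$, the Euclidean error is at most $\eta/4$. The normalized estimate $x$ then has $G(x)\ge\eta/2$.

\emph{Step 3: order two.} Let $M_i$ be the matrix of $G$ for even $i$, and its transpose for odd $i$. Let $w_i$ be the corresponding top singular vectors, so that $(M_ix)\cdot w_{i+1}=\|G\|_\op\,x\cdot w_i$ for all $x$. Start from $x_0=s_1/\sqrt n$. By (B), $|x_0\cdot w_0|\ge1/(2\sqrt n)$ with probability at least $c_0$.

Estimate each coordinate of $M_ix_i$ from $Cn\log n$ calls, obtaining $y_i=M_ix_i+E_i$, and put $x_{i+1}=y_i/|y_i|$. Do this at most $\lceil\log_2n\rceil$ times. Given the past, the coordinates of $E_i$ are independent, with variance at most $1/(Cn\log n)$ and mean $O(n^{-4})$. For large $C$, Chebyshev's inequality shows that with probability at least $1/2$, at every step,
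\[
|E_i|\le\eta/8,\qquad |E_i\cdot w_{i+1}|\le\eta/(4\sqrt n).
\]
As long as $|y_i|<\eta/4$, these bounds give
\[
|x_{i+1}\cdot w_{i+1}|\ge4|x_i\cdot w_i|-n^{-1/2}\ge2|x_i\cdot w_i|.
\]
This cannot happen $\lceil\log_2n\rceil$ times when $n>4$. Hence $|y_i|\ge\eta/4$ at some step. At the first such step we return $x_i$ and $x_{i+1}$, which satisfy $x_{i+1}\cdot M_ix_i\ge\eta/8$. The cost is $O(n^2\log^2n)$ calls.

\emph{Step 4: order $j\ge3$, by induction.} Let $w_1,\dots,w_j$ be unit vectors that maximize $G$. Maximality implies
\begin{equation}\label{eq:max}
G(x,w_2,\dots,w_j)=\|G\|_\op\;x\cdot w_1\quad\text{for all }x.
\end{equation}
Let $M=G(\cdot,\cdot,s_3,\dots,s_j)$. Then $\E\|M\|_\Fr^2\le1$ and $\E M(w_1,w_2)^2\ge\eta^2$. By (B) and Markov's inequality, with probability at least $c_0$,
\[
\|M\|_\Fr^2\le1/c_0,\qquad |M(w_1,w_2)|\ge\eta/2.
\]
Average $n^{j-2}$ calls at the unit vectors $s_i/\sqrt n$, and multiply by $n^{(j-2)/2}$. This gives an oracle for $M$ with variance at most $1$ and bias $O(n^{-4})$.

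Apply Steps 1 and 3 to $\sqrt{c_0}M$, at a cost of $O(n^j\log^2n)$ calls. With probability at least $1/2$ we obtain $\hat M=\sum_l\alpha_l\,x_l\otimes y_l$ with $\|M-\hat M\|_\op\le\eta/4$. The sum has $O(1)$ terms, bounded coefficients and unit factors. Since $|\hat M(w_1,w_2)|\ge\eta/4$, some $l$ has $|x_l\cdot w_1|\ge c_1$, for a constant $c_1>0$. Guess this $l$ at random. By \eqref{eq:max}, the form $G(x_l,\cdot,\dots,\cdot)$ has operator norm at least $c_1\eta$, and its Frobenius norm is at most $1$. Apply the finder of order $j-1$ to it.

\emph{Step 5: vector values.} Let $G(x_0,\dots,x_j)=x_0\cdot F(x_1,\dots,x_j)$, with maximizer $(w_0,\dots,w_j)$, and let $y=F(s_1,\dots,s_j)$. As in Step 4, with probability at least $c_0$ we have $|y|^2\le1/c_0$ and $|y\cdot w_0|\ge\eta/2$. With $O(n^j)$ calls we estimate $y$ to within $\eta/4$, with probability at least $1/2$. The normalized estimate $x_0$ has $|x_0\cdot w_0|$ bounded below by a constant. By the analogue of \eqref{eq:max}, so is the operator norm of $x_0\cdot F$. Applying the finder of order $j$ to this scalar form gives a finder for $G$. Step 1 completes the proof.
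\end{proof}

\medskip
\textbf{Proof of Lemma \ref{lem:two}}

\begin{proof}
Take $f(x)=-\lambda x$, $g=I$, the unit ball as $\mathcal U$, $\cF(y)=y_1$ and $h(x)=\eps+\kappa(r^2-|x|^2)$, where
\[
\lambda=2L_d+\frac{6B}a,\qquad \kappa=\frac{3L_d}r+\frac B{r^2-a^2}.
\]
On $\cS$ we have $h\ge B\ge|\psi|$. Under $u=0$ we have $x\cdot\dot x\le-L_d|x|^2$, because $|\psi(x)|\le L_d|x|$. So Assumption~\ref{as:seed} holds for both signs. Since $h(x_0)-\psi(x_0)<0$, we have $x_0\notin\cR_0(d^-)$.

Now consider a $2\eps$-trajectory of $d^+$ from $x_0$ under $u=0$. While $|x|\ge a$, we have $|\dot x+\lambda x|\le3B\le\lambda|x|/2$. Hence
\[
-\frac{\mathrm d}{\mathrm dt}|x|\ge\frac{\lambda|x|}2\ge\frac{|\dot x|}3.
\]
The trajectory therefore reaches $\cS$, and until then $|x-x_0|\le3(r-|x|)$. It follows that
\[
h(x)+\psi(x)-2\eps\ge\psi(x_0)-\eps+(\kappa r-3L_d)(r-|x|)>0,
\]
so $x_0\in\cR_{2\eps}(d^+)$.
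\end{proof}

\medskip
\textbf{Proof of Theorem \ref{thm:exact}(a)}

\begin{proof}
We hide a random direction, as in the lower bounds for polynomial bandits \cite{huang}. Let
\[
k'(x,y)=\E\Big[e^{-T(|x|^2+|y|^2)/2}\sum_{j\ge p}\frac{(T\,x\cdot y)^j}{j!}\Big].
\]
Both $k'$ and $k-k'$ are positive semidefinite. The value $k'(x,x)$ is a continuous function of $|x|$, equal to $\PP(J\ge p)$ at $|x|=R$. Choose $r\in(a,R)$ such that $B^2k'(x,x)>\eps^2$ when $|x|=r$.

For a unit vector $v$, let $\psi_v$ be given by (C) with $x_0=rv$. It satisfies the hypotheses of Lemma~\ref{lem:two}. For $t\ge0$ and every unit vector $e$,
\[
|\psi_v(te)|\le|e\cdot v|^p\,\psi_v(tv)\le B|e\cdot v|^p.
\]
For uniform $v$ we have $\E_v(e\cdot v)^{2p}\le(2p-1)!!/n^p\le(p/n)^p$. Therefore $\E_v\psi_v(x)^2\le B^2(p/n)^p$ for every $x\in\RR^n$.

Let the noise be $\mathcal N(0,\sigma^2)$ in the first coordinate and zero in the others. Take a learner that solves Problem~\ref{prob} with measurements at $X_1,\dots,X_N$. Let $P_0$ and $P_v^\pm$ be the laws of its history when $d=0$ and $d=(\pm\psi_v,0,\dots,0)$, respectively.

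By Lemma~\ref{lem:two}, the event $rv\in\hat\cR$ has probability at least $3/4$ under $P_v^+$ and at most $1/4$ under $P_v^-$. So one of these two laws is at total variation distance at least $1/4$ from $P_0$. The chain rule gives the same divergence from $P_0$ to both, and Pinsker's inequality yields
\[
\frac18\le\mathrm{KL}(P_0\|P_v^\pm)=\frac1{2\sigma^2}\sum_{i\le N}\E_0\,\psi_v(X_i)^2.
\]
Averaging over $v$ gives $1/8\le NB^2(p/n)^p/(2\sigma^2)$.
\end{proof}

\medskip
\textbf{Proof of Lemma \ref{lem:remote}}

\begin{proof}
We extrapolate along the ray through $x$, and suppress the frequencies at which extrapolation is inaccurate.

\emph{Extrapolation.} Put $\theta=W\cdot x$ and $M=\lceil8e^4R^2\rceil m$. Gaussian moments and $M!\ge(M/e)^M$ give
\begin{equation}\label{eq:mom}
\Big\|\mathbf 1_{T\le8m}\frac{\theta^M}{M!}\Big\|_2^2\le\frac{(8mR^2M)^M}{M!^2}\le e^{-2M}.
\end{equation}
Interpolate $t\mapsto e^{i\theta t}$ at the nodes $t_l=la/(2RM)$, $0\le l<M$. Let $A=\sum_l\ell_le^{i\theta t_l}$ be the value of the interpolating polynomial at $t=1$. The Hermite--Genocchi remainder formula gives $|e^{i\theta}-A|\le|\theta|^M/M!$. The Lagrange weights satisfy
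\[
\sum_l|\ell_l|\le\sum_l\frac{(2RM/a)^{M-1}}{l!\,(M-1-l)!}\le\Big(\frac{4eR}a\Big)^M=:\Lambda.
\]
Fix an integer $C_1$, depending only on $a$ and $R$, with $\Lambda\le e^{(C_1-1)m}$.

\emph{Cutoff.} By (A), there is a finite sum $\chi(y)=\sum_lc_le^{-s_ly/2}$, with $0\le s_l\le a^2/(128C_1)$, that maps $[0,\infty)$ into $[0,1]$ and satisfies
\[
\chi\ge3/4\ \text{ on }[0,2],\qquad \chi\le1/4\ \text{ on }[4,\infty).
\]
To obtain it, take a continuous function that equals $3/4$ on $[0,2]$, decreases on $[2,4]$ and then vanishes. Approximate it to within $1/8$, and add $1/8$.

We sharpen $\chi$ by majority amplification. Let $\Psi$ be the probability that a binomial variable with $8C_1m$ trials and parameter $\chi(\rho^2/m)$ is at least $4C_1m$, where $\rho^2=|W|^2/n$. Then $0\le\Psi\le1$. By Hoeffding's inequality, $1-\Psi\le e^{-C_1m}$ if $\rho^2\le2m$, and $\Psi\le e^{-C_1m}$ if $\rho^2\ge4m$. Expanding the binomial sum gives
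\[
\Psi=\sum_sc'_se^{-s\rho^2/2},\qquad 0\le s\le a^2/16,
\]
with $\sum_s|c'_s|\le(1+2\sum_l|c_l|)^{8C_1m}=:e^{C_2m}$.

The event $n/2\le|\xi|^2\le2n$ fails with probability $\pi_n\le2e^{-n/11}$. On this event, $T\le m$ implies $\rho^2\le2m$, and $T>8m$ implies $\rho^2\ge4m$. Using \eqref{eq:mom} and $|e^{i\theta}-A|\le2\Lambda$, we obtain
\begin{align*}
\|1-\Psi\|_2&\le\sqrt{\PP(T>m)}+e^{-m}+\sqrt{\pi_n},\\
\|\Psi(e^{i\theta}-A)\|_2&\le e^{-m}+2e^{-m}+2\Lambda\sqrt{\pi_n}.
\end{align*}
The sum of these two bounds is a bound on $\|e^{i\theta}-A\Psi\|_2$.

\emph{The measure.} The product $A\Psi$ is the Fourier transform, evaluated at $W$, of
\[
\sum_{l,s}\ell_l\,c'_s\,\mathcal N\big(t_lx,(s/n)I\big).
\]
Let $\mu_x$ be the restriction of this measure to $\cS$. Its total variation is at most $\Lambda e^{C_2m}$. Since $|t_lx|\le a/2$ and $s\le a^2/16$, each Gaussian has mass at most $e^{-n/2}$ outside $\cS$. Thus $|Z_x-A\Psi|\le\Lambda e^{C_2m-n/2}$. If $1\le m\le cn$ with $c$ small, each of the three error terms involving $n$ is at most $e^{-m}$. Adding the bounds proves the lemma.
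\end{proof}

\medskip
\textbf{Proof of Theorem \ref{thm:matern}}

\begin{proof}
Constants depend only on $\nu,a,R$. For $t$ bounded away from zero, $\PP(T>t)$ lies between two positive multiples of $t^{-\nu}$.

\emph{Lower bound in (a).} A Poisson variable with mean at least the integer $p$ is at least $p$ with probability at least $1/2$. Hence $\PP(J\ge p)\ge c_1p^{-\nu}$ for $p\ge1$. Take $p=\lfloor c_2q\rfloor$ with $0<c_2<\min(1,c_1^{1/\nu})$. For $q\ge1/c_2$ we have $c_2q/2\le p\le q$ and $\eps<\eps_p$. Now apply Theorem~\ref{thm:exact}(a).

\emph{Upper bound in (a).} Let $\eta=\eps/(8B)=q^{-\nu/2}/8$. Choose $m=\lceil C_3q\rceil$ with $C_3\ge1$ so large that
\[
2\sqrt{\PP(T>m)}+8e^{-m}\le\eta.
\]
Lemma~\ref{lem:remote} applies if the constant $c$ of the theorem is small. Let $M$ be as in its proof.

Regard the complex square-integrable random variables as a real Hilbert space. Let $\mathcal V$ be the span of the variables $\mathbf 1_{T\le m}(iW)^\alpha$, over multi-indices of degree less than $M$. Its dimension is $D\le\binom{n+M}M$. By Taylor's theorem, \eqref{eq:mom} and Lemma~\ref{lem:remote}, every $Z_x$ is within $\eta$ of $\mathcal V$. Also $\|Z_x\|_2\le2$.

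We select a finite design by the determinant argument used for linear bandits \cite{abbasi}. Given $x_1,\dots,x_K$, put $V=\eta^2I+\sum_iZ_{x_i}\otimes Z_{x_i}$. Add a point $x\in\cX$ as long as there is one with $\langle Z_x,V^{-1}Z_x\rangle>9$. Each addition multiplies $\det(V/\eta^2)$ by more than $e^2$. Fischer's inequality for the splitting $\mathcal V\oplus\mathcal V^\perp$ then gives
\[
e^{2K}\le\det(V/\eta^2)\le(1+4K/\eta^2)^De^K.
\]
Since $\log(1+y)\le\sqrt y$, the selection stops with $K\le4D^2/\eta^2$.

For $x\in\cX$, put $Y=V^{-1}Z_x$ and $\alpha_i(x)=\langle Z_{x_i},Y\rangle$. Then
\[
Z_x=\eta^2Y+\sum_i\alpha_iZ_{x_i},\qquad \eta^2\|Y\|_2^2+\sum_i\alpha_i^2\le9.
\]
Let $I_i=\int d(y)\,\mu_{x_i}(\mathrm dy)=\E[\phi Z_{x_i}]$. By \eqref{eq:cs},
\[
\Big|d(x)-\sum_i\alpha_i(x)I_i\Big|\le4B\eta=\eps/2.
\]
Estimate each $I_i$ without bias from $N_0$ measurements at points drawn from the normalized measure $|\mu_{x_i}|$. The estimate $\hat I_i$ has variance at most $e^{C_4m}(B^2+\sigma^2)/N_0$. Take
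\[
N_0=\big\lceil36Ke^{C_4m}(B^2+\sigma^2)/(\eps^2\delta)\big\rceil.
\]
By Markov's inequality, $\sum_i|\hat I_i-I_i|^2\le\eps^2/36$ with probability at least $1-\delta$. In that case $\hat d=\sum_i\alpha_i\hat I_i$ satisfies \eqref{eq:band}, and Proposition~\ref{prop:sand} applies. Finally, $q\le M\le C_5q$ and $D\le(e+en/q)^M$. With $n/q\ge e$, the total $KN_0$ obeys the stated bound.

\emph{Part (b).} The density of $W$ is proportional to $(1+|w|^2)^{-\alpha}$, where $\alpha=\nu+n/2$. A prime will denote the last $n-1$ coordinates of a vector. Put $b=\sqrt{1+|W'|^2}$. Let $\varphi(t)$ be the multiple of $t^{\alpha-1}e^{-bt}\mathbf 1_{t>0}$ with unit $L^2$ norm.

The squared modulus of the Fourier transform of $\varphi$ is proportional to $(b^2+w_1^2)^{-\alpha}$. So is the conditional density of $W_1$ given $W'$. By Plancherel's theorem, $k(x,y)$ therefore equals
\[
\E\Big[\cos(W'\!\cdot(x'-y'))\int_\RR\varphi(x_1-t)\varphi(y_1-t)\,\mathrm dt\Big].
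\]
Let $k_+$ be obtained by restricting the integral to $t>a$. Then $k_+$ and $k-k_+$ are positive semidefinite, and $k_+(x,\cdot)=0$ whenever $x_1\le a$. For $r=(a+R)/2$ and $x_0=(r,0,\dots,0)$,
\[
k_+(x_0,x_0)=\PP\big(\Gamma_{2\alpha-1}\le(R-a)\,b\big),
\]
where the gamma variable is independent of $(T,\xi)$.

Consider the three independent events
\[
\Gamma_{2\alpha-1}\le4\alpha,\qquad \sum_{i\ge2}\xi_i^2\ge n/4,\qquad T\ge C_6n.
\]
Their probabilities are at least $1/2$, $1/12$ and a constant times $n^{-\nu}$. On their intersection $b\ge\sqrt{C_6}\,n/2$, so $(R-a)b\ge4\alpha$ if $C_6$ is large. Hence $k_+(x_0,x_0)\ge c_3n^{-\nu}$.

The function $\psi$ given by (C) for $k_+$ vanishes on $\cS$. If $q\ge Cn$ with $C$ large, then $\psi(x_0)^2\ge c_3B^2n^{-\nu}>\eps^2$. The two systems of Lemma~\ref{lem:two} then agree on $\cS$, and no set $\hat\cR$ is correct for both. A learner that sees only $d|_\cS$ fails on one of them with probability at least $1/2$.
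\end{proof}

\medskip
\textbf{Proof of Theorem \ref{thm:plan}}

\begin{proof}
In this proof, the constants in $O(\eps)$ and $O(\eps^2)$ depend only on $L,H,R,B,L_d$. In particular, they do not depend on $\eps$ or on the rank of $\Pi$.

For $x,y\in\cX$, rotate $y-\Pi y$ into the direction of $x-\Pi x$. This gives $y'\in\cX$ with $\hat d(y')=\hat d(y)$ and $|x-y'|=|\cP(x)-\cP(y)|$. By \eqref{eq:band}, if $x\in\cX$ and $\cP(x)$ is within $\eps$ of a cube $Q$, then
\begin{equation}\label{eq:cell}
|d(x)-d_Q|\le(1+2L_d)\eps.
\end{equation}

Let $x(t)$ be a true trajectory from $x_0$. Let $u_i$ be the mean of its input over $[i\eps,(i+1)\eps]$, and let $x_i$ follow the recursion in \eqref{eq:qp}. The true vector field is globally Lipschitz, so $|\dot x|$ is bounded on $[0,H]$. As long as \eqref{eq:cell} holds for $x_i$ and $Q_i$, the errors $e_i=|x(i\eps)-x_i|$ satisfy
\[
e_{i+1}\le\big(1+\eps(L+L_d)\big)e_i+O(\eps^2).
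\]
Consequently, up to the final time,
\begin{equation}\label{eq:euler}
|x(t)-x_i|=O(\eps)\quad\text{whenever }|t-i\eps|\le\eps.
\end{equation}

\emph{Running time.} The condition $\cP(x_i)\in Q_i$ consists of linear inequalities on $\Pi x_i$ and two inequalities on $|x_i-\Pi x_i|^2$. The $x_i$ are affine in the inputs. So \eqref{eq:qp} is a system of quadratic inequalities whose number is bounded in $n$. The case $K=0$ is a direct check. Otherwise, add the redundant strictly convex inequality $\sum_i|u_i|^2\le K$ and apply Proposition~\ref{prop:bien}. The unknowns are bounded, so the coefficients may first be rounded to $O(\log n)$ fractional bits if each inequality is relaxed by the tolerance $\tau$.

If some system yields an approximate solution, project its $u_i$ onto $\mathcal U$ and return the piecewise constant input. Otherwise report failure. For a small $\tau$ independent of $n$, the iterates generated by the returned input satisfy the state conditions in \eqref{eq:qp} to within $\eps$.

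\emph{Returned inputs are safe.} For $\eps<\Delta/2$, these iterates lie in $\cX$ and satisfy \eqref{eq:cell}. By \eqref{eq:euler} and the Lipschitz bounds, the returned input is $(\Delta/2-O(\eps))$-safe. It is $\Delta/4$-safe when $\eps$ is small.

\emph{An input is returned.} Suppose that a $\Delta$-safe input exists, with final time $t_1$. Let $K=\lfloor t_1/\eps\rfloor$, and let the $u_i$ be its means. Define $x_i$ recursively, choosing $Q_i$ to contain $\cP(x_i)$. By induction and \eqref{eq:euler}, $|x_i|\le R-\Delta+O(\eps)$, so such a cube exists at every step. For small $\eps$, the remaining inequalities in \eqref{eq:qp} follow from \eqref{eq:cell} and \eqref{eq:euler}. One of the systems is therefore feasible, and the algorithm does not report failure.
\end{proof}

\end{document}
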